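\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\title{A Margin Error Floor for Transformer Channel Decoders Without the Parity-Check Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Error Correction Code Transformer (ECCT) decodes better when its attention is masked by the parity-check matrix. Zhang, Chen, Jiang and Xia attribute this to a smaller bound on the generalization gap. We show that in their model, on the Gaussian channel, the worst-case gap is $\Omega(\min\{1,\sqrt{n/m}\})$ for every mask, where $n$ is the blocklength and $m$ is the training set size. We then prove that the mask changes the attainable error rate itself. Take any code with bounded Tanner degrees and no identically zero coordinate. Take any unmasked Transformer with fixed query--key dimension $k\ge2$ whose depth, width, number of heads and log-Lipschitz constants are $n^{o(1)}$. If its logit scale is at most $n^{2/(k-1)-\eta}$ for a fixed $\eta>0$, then at every fixed noise level it fails on a constant fraction of the bits, except with exponentially small probability. Here a bit fails unless it is decoded correctly with a margin, which may be as small as $\exp(-n^{o(1)})$. The exponent is exact. On expander codes at low noise, an unmasked residual Transformer with logit scale $\mathcal{O}(n^{2/(k-1)}\log n)$ has exponentially small frame error rate. With the mask, zero logits suffice.
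\end{abstract}

\section{Introduction}

Neural channel decoders either attach weights to belief propagation \cite{nachmani} or use a generic network to estimate the channel noise from the reliabilities and the syndrome \cite{bennatan}. The Error Correction Code Transformer (ECCT) \cite{ecct} is of the second kind. Its attention is masked, so that only positions linked by a parity check interact. In experiments this mask improves the bit error rate (BER) considerably.

Building on the analysis of neural belief propagation in \cite{adiga}, Zhang, Chen, Jiang and Xia \cite{source} state generalization bounds for ECCT. For a fixed architecture, blocklength $n$ and $m$ training frames, these are of order $\sqrt{n\log(mn)/m}$. If the mask keeps $P$ of the $L$ entries in each row, the Lipschitz constant inside the logarithm shrinks by $(P/L)^{T/2}$ at depth $T$. This is their explanation of the benefit of masking. A comparison of two upper bounds, however, leaves a question open: \emph{How much can the mask improve the generalization gap, and what does a decoder provably lose when the mask is removed?}

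Our contributions, all for the additive white Gaussian noise (AWGN) channel, are as follows. (1) In the model of \cite{source}, the worst-case gap is $\Omega(\min\{1,\sqrt{n/m}\})$ for every mask and depth. For a fixed architecture and $m\ge n$, no mask can therefore improve the stated bound by more than a logarithmic factor. (2) Our main result is an error floor for unmasked decoders of sparse codes, with errors counted at a positive margin. It holds for every choice of weights below a certain logit scale, so more training data cannot remove it. It allows residual connections, layer normalization, several heads and the dense output layer of ECCT. (3) For fixed query--key dimension $k$ and subpolynomial depth, width, number of heads and log-Lipschitz constants, the critical logit scale on expander codes at low noise is $n^{2/(k-1)+o(1)}$. Masked decoders of the same codes need no logits at all.

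Earlier lower bounds for Transformers address other questions. The VC dimension bounds of \cite{yang} concern worst-case input distributions. Communication arguments give lower bounds for one layer \cite{sht1}, for causal models \cite{cpw} and for kernel substitutes for attention \cite{sht2}. From these we borrow the idea of replacing a layer by a short broadcast message. The polynomial method for attention appears in \cite{almansong,gupta}, and attention coresets are studied in \cite{liberty}. Sui, Zhang and Tang \cite{sui} obtain half-dimension power laws for the approximation rank of one attention matrix. The exponent in our Lemma~\ref{lem:coreset} is of this kind, and we do not claim it as new. We need a version for arbitrary keys and very high precision, and we prove it using ideas from cap coverings \cite{afm} and the logarithmic Laplace transform \cite{klartag}.

A short broadcast message does not by itself limit ECCT, because each of its $n$ outputs also reads all tokens through its own weights. The main new step is an exponential converse for such readouts under the actual channel noise (Lemma~\ref{lem:additive}). It is a probabilistic form of the classical summability obstruction for threshold functions \cite{elgot}. We know of no earlier error floor for multi-layer ECCT.

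\section{Preliminaries}

\subsection{Problem Statement}

Let $\mathbf H\in\{0,1\}^{r\times n}$ be a parity-check matrix and let $L=n+r$. A codeword is modulated to $\mathbf x^s\in\{\pm1\}^n$ and received as $\mathbf y$ after the addition of Gaussian noise of variance $\rho^2>0$. Put $z_j=\operatorname{sign}(x^s_jy_j)$ and $p=\Pr(z_j=-1)=Q(1/\rho)$. The pairs $(|y_j|,z_j)$ are i.i.d., their law does not depend on the codeword, and
\begin{equation}\label{eq:posterior}
\E\big[z_j\,\big|\,|y_j|\big]=\tanh(|y_j|/\rho^2)\ge0 .
\end{equation}
The syndrome bit $s_c\in\{0,1\}$ of check $c$ satisfies $(-1)^{s_c}=\prod_{j\in c}z_j$. A decoder $f$ maps $\tilde{\mathbf y}=(|\mathbf y|,\mathbf s)\in\R^L$ to $\R^n$, and the sign of its $j$-th output estimates $z_j$. For $\gamma\ge0$ define the margin BER
\begin{equation}
l_\gamma(f)=\frac1n\sum_{j=1}^n\mathbb I\big(z_jf(\tilde{\mathbf y})[j]\le\gamma\big).
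\end{equation}
Its expectation is $\risk_\gamma(f)$, and its average over $m$ independent training frames is $\hat\risk_\gamma(f)$. Thus $\risk_0$ is the BER, with ties counted as errors.

The mask of $\mathbf H$ joins each of the $L$ tokens to itself, each bit to its checks, and any two bits that share a check. It is \emph{$P$-sparse} if each token is joined to at most $P$ tokens. Logarithms are natural unless a base is shown.

\subsection{A Product Inequality}

We use the following case of Finner's inequality. Its use for tail bounds is in the spirit of \cite{readk}.

\begin{lemma}[See \cite{finner}]\label{lem:finner}
Let $G_1,\dots,G_n$ be nonnegative functions of independent random variables, and suppose that each variable is an argument of at most $P$ of them. Then $\E\prod_jG_j\le\prod_j(\E G_j^P)^{1/P}$.
\end{lemma}

\section{Main Results}

\subsection{The Decoder Classes}

The first model is that of \cite{source}, with the ReLU activation $\sigma$.

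\begin{definition}[Basic and Residual ECCT]\label{def:basic}
A \emph{basic ECCT} embeds token $i$ as $\tilde y_i\mathbf W_{emb}[i,:]\in\R^d$, with $\mathbf W_{emb}$ trainable. It applies $T$ layers, each with its own weights, of the form
\[
\mathbf X\mapsto\sigma(\mathbf A\mathbf X\mathbf W_V\mathbf W_{F1})\mathbf W_{F2},\qquad
\mathbf A=\operatorname{Softmax}(\mathbf X\mathbf W_{QK}\mathbf X^\top+\mathbf M).
\]
The hidden width is $ud$, with $u\ge1$. The matrix $\mathbf M$ is $0$ on joined pairs and $-\infty$ elsewhere, and $\mathbf M=0$ in the unmasked case. The output is $(\mathbf X\mathbf W_{o1})^\top\mathbf W_{o2}$, where $\mathbf W_{o1}\in\R^{d\times1}$ and $\mathbf W_{o2}\in\R^{L\times n}$.

A \emph{residual ECCT} also adds a positional vector to each embedded token. Its layers compute $\mathbf X'=\mathbf X+\mathbf A\mathbf X\mathbf W_V$ and then $\mathbf X'+\operatorname{FFN}(\mathbf X')$, where the FFN has one hidden ReLU layer and biases.
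\end{definition}

The error floor holds for a much wider class. Queries and keys carry the Euclidean norm, and all other vectors in the next definition carry the maximum norm.

\begin{definition}[Unmasked Decoder]\label{def:general}
Let $k\ge2$, $\beta\ge1$ and $B\ge2$. A decoder in $\mathcal U(T,h,d,k,\beta,B)$ operates as follows.
\begin{enumerate}
\item Token $i$ starts in the state $x_i^{(0)}=e_i(\min\{\tilde y_i,B\})\in\R^d$.
\item In layer $t\le T$, for each head $a\le h$, token $i$ computes from its own state a query $q_i\in\R^k$, a key $\kappa_i\in\R^k$ and a value $v_i\in\R^d$. These maps take values in the balls $\|q_i\|_2\le\beta$, $\|\kappa_i\|_2\le1$ and $\|v_i\|_\infty\le1$. The head returns $o_{i,a}=\Att(q_i)$, where
\[
\Att(q)=\frac{\sum_{l=1}^Le^{\langle q,\kappa_l\rangle}v_l}{\sum_{l=1}^Le^{\langle q,\kappa_l\rangle}} .
\]
The new state is $x_i^{(t)}=\Phi_{t,i}(x_i^{(t-1)},o_{i,1},\dots,o_{i,h})\in\R^d$.
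\item The output is $f[j]=\sum_{i=1}^LO_{ij}(x_i^{(T)})$.
\end{enumerate}
The maps $e_i$, $\Phi_{t,i}$, $O_{ij}$ and the query, key and value maps are arbitrary $B$-Lipschitz maps. They may depend on the position, the layer, the head and $\mathbf H$. We call $\beta$ the \emph{logit scale}.
\end{definition}

The maps may include biases, residual connections, regularized layer normalization and feed-forward networks of any size. Linear query, key and value maps are covered by composing them with the projections onto their balls. This changes nothing on inputs for which the bounds already hold. In the notation of \cite{source}, tokens of norm at most $b_x$ in every layer give $\beta=B_{QK}b_x^2$.

\subsection{Lower Bound on the Generalization Gap}

\begin{theorem}\label{thm:gap}
Let $n,d\ge2$ and $T,m\ge1$. Consider basic ECCTs with any mask that keeps the diagonal, or with no mask, and with any positive bounds on the entries and norms of the weights. Some rule selects a decoder $\hat f$ in this class from the training set so that
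\[
\E\big[\risk_0(\hat f)-\hat\risk_0(\hat f)\big]\ge c_\rho\min\{1,\sqrt{n/m}\},
\]
where $c_\rho>0$ depends only on $\rho$.
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:gap}]
Under any mask, all outputs can be made equal to one arbitrary linear function of $|\mathbf y|$. Fitting this function to the training set gives the gap. Appendix~\ref{app:gap} has the full proof.
\end{proof}

This elementary bound limits every guarantee that is uniform over the class. Its witnesses are poor decoders, so we next ask when the class contains a good one.

\subsection{Error Floor for Unmasked Decoders}

\begin{assumption}\label{ass:code}
The mask of $\mathbf H$ is $P$-sparse, and no coordinate is zero in all codewords. With $\bar c$ the average column weight of $\mathbf H$, put
\[
\varphi=p^2\big(2p(1-p)\big)^{\bar c}.
\]
\end{assumption}

For bounded degrees and fixed $\rho$, the sparsity $P$ is bounded and $\varphi$ is bounded away from zero. No girth or expansion is assumed.

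\begin{theorem}[Error Floor]\label{thm:floor}
Under Assumption~\ref{ass:code}, every $f\in\mathcal U(T,h,d,k,\beta,B)$ and every $\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:floor}
\Pr\Big(l_\gamma(f)\le\frac\varphi4\Big)\le\exp\Big(C_k\,Thd\,\beta^{(k-1)/2}\ell^{k+1}-\frac{\varphi n}{16P}\Big),
\end{equation}
where $\ell=(T+1)\log(6\beta B^2)+\log(L/\gamma)$ and $C_k$ depends only on $k$.
\end{theorem}

The two terms of the exponent come from two lemmas. Call a decoder $F$ \emph{additive} if $F(\tilde{\mathbf y})[j]=\sum_{i=1}^LF_{ij}(\tilde y_i)$ for measurable functions $F_{ij}$. One-step majority-logic decoding \cite{massey} is an example.

\begin{lemma}\label{lem:additive}
Under Assumption~\ref{ass:code}, every additive decoder satisfies $\Pr(l_0(F)\le\varphi/4)\le\exp(-\varphi n/(16P))$.
\end{lemma}

For weights $\omega_l\ge0$, not all zero, let $\Att_\omega$ denote $\Att$ with each $e^{\langle q,\kappa_l\rangle}$ replaced by $\omega_le^{\langle q,\kappa_l\rangle}$.

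\begin{lemma}\label{lem:coreset}
Let $k\ge2$, $\beta\ge1$ and $0<\epsilon\le1/2$. For any $L$ keys in the unit ball of $\R^k$ and values in $[-1,1]^d$, there are integers $0\le\omega_l\le200L^2/\epsilon$, not all zero, such that
\[
\sup_{\|q\|_2\le\beta}\|\Att_\omega(q)-\Att(q)\|_\infty\le\epsilon
\]
and at most $C_kd\,\beta^{(k-1)/2}\log^k(L/\epsilon)$ of them are nonzero.
\end{lemma}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:floor}]
Lemma~\ref{lem:coreset} replaces each head by a short list of tokens. Once all lists are fixed, each token evolves as a function of its own input, and the decoder is additive. The lists depend on the frame, but Lemma~\ref{lem:additive} is strong enough for a union bound over them. To prove that lemma, we add the outputs on two independent frames. A check on which the frames disagree contributes a constant to the sum, so the sum does not see a bit whose checks all disagree. Appendices~\ref{app:additive}--\ref{app:floor} have the full proofs.
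\end{proof}

\begin{remark}
A sup-norm cover at scale $\gamma$ determines a decision only where the output exceeds $\gamma$ in magnitude, so margins are natural in covering arguments. A lower bound on $\risk_\gamma$ also has direct consequences. The logistic loss per bit is at least $\risk_\gamma\log(1+e^{-\gamma})$. If independent noise uniform on $[-2\gamma,2\gamma]$ is added to the outputs, the ordinary BER is at least $\risk_\gamma/4$. We prove no floor for $\gamma=0$ in exact real arithmetic.
\end{remark}

\subsection{Matching Constructions}

\begin{assumption}\label{ass:expander}
We are given $(d_v,d_c)$-regular matrices with $n\to\infty$, where $d_v,d_c\ge2$ are fixed and $d_c$ is even. There are constants $\alpha>0$ and $0<\varepsilon_0<1/4$ such that every set $S$ of at most $\alpha n$ bits meets at least $(3/4+\varepsilon_0)d_v|S|$ checks. For each fixed radius, all but $o(n)$ bits have a cycle-free Tanner neighborhood of that radius. The noise level is fixed, with $p<\alpha/2$.
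\end{assumption}

Random regular graphs with $d_v\ge5$ give such families \cite{ss,mct}. Since $d_c$ is even, the all-ones word is a codeword. Hence Assumption~\ref{ass:code} holds with $P$ and $\varphi$ independent of $n$.

\begin{theorem}\label{thm:construct}
Under Assumption~\ref{ass:expander}, fix $k\ge2$ and $\gamma\in(0,1)$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] Some masked residual ECCT with $\mathbf W_{QK}=0$, depth $\mathcal O(\log n)$, and width and weight entries $\mathcal O(1)$ has $\Pr(l_\gamma>0)\le e^{-\Omega(n)}$.
\item[(b)] Some unmasked residual ECCT has the same guarantee and lies in $\mathcal U(T,1,d,k,\beta,B)$, with $T=\mathcal O(\log n)$, $d=\mathcal O(1)$ and $\beta,B=\mathcal O(n^{2/(k-1)}\log n)$.
\item[(c)] For each fixed $\delta>0$, some masked basic ECCT with $\mathbf W_{QK}=0$ has $\risk_\gamma\le\delta$. Its parameters $T,d,u$ and the bound on its weight entries do not depend on $n$.
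\end{enumerate}
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:construct}]
All three networks run the parallel bit-flipping algorithm of Sipser and Spielman \cite{ss}. With the mask, uniform attention collects the messages. Without it, tokens look up their neighbors by addresses on the unit sphere of $\R^k$. Appendix~\ref{app:construct} has the full proof.
\end{proof}

\begin{corollary}[Critical Logit Scale]\label{cor:threshold}
Under Assumption~\ref{ass:expander}, fix $k\ge2$, $\gamma\in(0,1)$ and $\eta>0$. Consider unmasked decoders with $T,h,d,\log B\le n^{o(1)}$. If $\beta\le n^{2/(k-1)-\eta}$, all of them have $\risk_\gamma\ge\varphi/4-o(1)$. If $\beta=n^{2/(k-1)+\eta}$ is allowed, some have $\risk_\gamma\le e^{-\Omega(n)}$.
\end{corollary}

\begin{proof}
In the first case $\ell=n^{o(1)}$, so the positive term in the exponent of \eqref{eq:floor} is $o(n)$. The second case is Theorem~\ref{thm:construct}(b).
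\end{proof}

The first half of this proof needs only Assumption~\ref{ass:code}, bounded degrees, fixed $\rho$ and $\gamma\ge\exp(-n^{o(1)})$. The mask also separates the error rates within the architecture of \cite{source}.

\begin{corollary}\label{cor:basic}
Under Assumption~\ref{ass:expander}, fix $\gamma\in(0,1)$. For any fixed $T,d,u,w$, every unmasked basic ECCT with weight entries bounded by $w$ has $\risk_\gamma\ge\varphi/4-o(1)$. For each $\delta>0$ and suitable fixed $T,d,u,w$, some masked one has $\risk_\gamma\le\delta$ for all large $n$.
\end{corollary}

\begin{proof}
With probability $1-o(1)$ we have $\max_j|y_j|\le\log n$. Attention forms convex combinations, so on this event all tokens in all layers have Euclidean norm at most some $b=\mathcal O(\log n)$ with $b\ge1$. Use $x/b$ as key and value and $b\,x\mathbf W_{QK}$ as query. On this event the unmasked network agrees with a decoder of Definition~\ref{def:general} with $k=\max\{d,2\}$ and $\beta,B=\mathcal O(\log^2n)$. Apply Theorems~\ref{thm:floor} and~\ref{thm:construct}(c).
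\end{proof}

\subsection{Asymptotic Scaling and Insights}

\textbf{Code parameters}: If an unmasked decoder has $\risk_\gamma\le\varphi/8$, then Markov's inequality and \eqref{eq:floor} give
\begin{equation}\label{eq:tradeoff}
C_k\,Thd\,\beta^{(k-1)/2}\ell^{k+1}\ge\frac{\varphi n}{16P}-\log2 .
\end{equation}
The ratio of length to sparsity, which enters the bounds of \cite{source} inside a logarithm, enters this requirement linearly.

\textbf{Number of Attention Layers}: Depth is an expensive substitute for the mask. Under Assumption~\ref{ass:expander}, with $h,d,k,\beta,B$ and $\gamma\in(0,1)$ fixed, \eqref{eq:tradeoff} forces $T=\Omega(n^{1/(k+2)})$. A masked decoder needs only $\mathcal O(\log n)$ layers.

\textbf{Training}: Below the critical scale, every unmasked decoder with $\hat\risk_\gamma\le\varphi/8$ has $\risk_\gamma-\hat\risk_\gamma\ge\varphi/8-o(1)$. This holds for every training algorithm and every $m$.

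\section{Conclusion}

For a fixed basic ECCT architecture, no mask removes the $\sqrt{n/m}$ term from the worst-case generalization gap. The mask does remove a margin error floor. At fixed query--key dimension, and with the other resources in Corollary~\ref{cor:threshold} subpolynomial, unmasked decoders escape this floor only at logit scale $n^{2/(k-1)-o(1)}$, and this exponent is attained on expander codes at low noise. The results are asymptotic. We have not optimized $\varphi$ or $C_k$, and we make no numerical claim at the blocklengths of current experiments.

\appendices

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Set $\mathbf W_{QK}=0$ in every layer. The attention matrix is then a fixed stochastic matrix $\mathbf D$ with positive diagonal, so the column sums $\nu_i$ of its $T$-th power are positive. Given $a\in\R^n$, embed bit $i$ by $(\sigma(a_i),\sigma(-a_i),0,\dots,0)/\nu_i$ and each check by $0$. Let $\mathbf W_V$ be the identity, and let each FFN act as the identity on nonnegative vectors. Take $\mathbf W_{o1}=(1,-1,0,\dots,0)^\top$ and let $\mathbf W_{o2}$ be all ones. Every output equals $\langle a,|\mathbf y|\rangle$. Scaling the matrices by small positive numbers meets the weight bounds and preserves all signs.

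Let $N=\lfloor n/2\rfloor$ and $\xi_i=|y_{2i}|-|y_{2i-1}|$ for $i\le N$. For nonzero $b\in\R^N$, the class thus contains a decoder $f_b$ whose outputs all have the sign of $\langle b,\xi\rangle$. Almost surely its loss is
\[
\tfrac12\big(1-\bar z\operatorname{sign}\langle b,\xi\rangle\big),\qquad \bar z=\frac1n\sum_jz_j .
\]
Swapping the two coordinates of every pair preserves $\bar z$ and negates $\xi$. Hence $\risk_0(f_b)=1/2$.

Let $\hat f=f_b$, where $b$ is the sum of the vectors $\xi$ of the training frames. Let $S$ be a sum of $m-1$ independent copies of $\xi$. Since $S$ is symmetric, the expected gap equals
\begin{equation}\label{eq:gapformula}
\tfrac12\E\big[\bar z\operatorname{sign}(\|\xi\|_2^2+\langle\xi,S\rangle)\big]=\tfrac12\E[\bar z\,G(\xi)],\qquad G(\xi)=\Pr\nolimits_S\big(|\langle\xi,S\rangle|<\|\xi\|_2^2\big).
\end{equation}
Given $\xi$, the variable $\langle\xi,S\rangle$ is a difference $A-A'$ of i.i.d.\ variables with variance at most $\tau^2=m\rho^2\|\xi\|_2^2$. With probability at least $3/4$, $A$ lies within $2\tau$ of its mean. Cover this range by at most $1+4\tau/\|\xi\|_2^2$ disjoint half-open intervals of length $\|\xi\|_2^2$. The Cauchy--Schwarz inequality bounds from below the probability that $A$ and $A'$ lie in the same interval, and gives
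\[
G(\xi)\ge\frac{9/16}{1+4\rho\sqrt m/\|\xi\|_2}.
\]

Let $\pi=\Pr(\xi_1\ge1)>0$. With probability at least $\pi/2$, at least $\pi N/2$ of the $\xi_i$ are at least $1$. On this event $\|\xi\|_2^2\ge\pi N/2$, and \eqref{eq:posterior} gives $\E[\bar z\mid|\mathbf y|]\ge\frac{\pi N}{2n}\tanh(\rho^{-2})$. Off this event the conditional mean is still nonnegative. Substituting in \eqref{eq:gapformula} and using $N\ge n/3$ proves the theorem. \hfill$\square$

\section{Proof of Lemma~\ref{lem:additive}}\label{app:additive}

Take two independent frames $(|\mathbf y|,\mathbf z)$ and $(|\mathbf y'|,\mathbf z')$. Let $W$ and $W'$ be the numbers of errors of $F$ on them, including ties. Put $\chi_j=\mathbb I(z_j\ne z'_j)$. Call check $c$ \emph{split} if $s_c\ne s'_c$, that is, if $\sum_{j\in c}\chi_j$ is odd. Call bit $j$ \emph{hidden} if $\chi_j=0$ and every check containing $j$ is split. The set $J$ of hidden bits is determined by $\chi$.

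\emph{Step 1: the sum of the outputs does not see the hidden bits.} Let $\mathcal G$ be the $\sigma$-field generated by $|\mathbf y|$, $|\mathbf y'|$, $\chi$ and $(z_j)_{j\notin J}$. We claim that
\[
\Sigma=F(\tilde{\mathbf y})+F(\tilde{\mathbf y}')
\]
is $\mathcal G$-measurable. The bit tokens contribute functions of $|\mathbf y|$ and $|\mathbf y'|$. A split check $c$ contributes the constant $F_{n+c,j}(0)+F_{n+c,j}(1)$ to $\Sigma[j]$. A check that is not split contains no hidden bit, so $s_c=s'_c$ is determined by $(z_j)_{j\notin J}$. This proves the claim.

Given $|\mathbf y|$, $|\mathbf y'|$ and $\chi$, the signs $z_j$ are independent. Hence, given $\mathcal G$, the signs $(z_j)_{j\in J}$ are independent, with
\[
\pi_j:=\Pr(z_j=-1\mid\mathcal G)=\frac{a_ja'_j}{a_ja'_j+(1-a_j)(1-a'_j)}\le\frac12 .
\]
Here $a_j=\Pr(z_j=-1\mid|y_j|)\le1/2$ by \eqref{eq:posterior}, and $a'_j$ is defined in the same way.

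The events $\{z_j\Sigma[j]\le0\}$, $j\in J$, are therefore conditionally independent, with probabilities at least $\pi_j$. Since $z_j=z'_j$ on $J$, each such event forces an error at position $j$ in at least one frame. It follows that $W+W'$ stochastically dominates
\[
Y=\sum_{j=1}^nY_j,\qquad Y_j=\mathbb I(j\in J,\ z_j=-1).
\]

\emph{Step 2: the mean of $Y$.} The $\chi_i$ are i.i.d.\ Bernoulli variables with mean $\theta=2p(1-p)\le1/2$. Let $c_j$ be the weight of column $j$. Let $\mathbf H_j$ consist of the $c_j$ rows that contain $j$, with column $j$ deleted. Then $Y_j=1$ exactly when $z_j=z'_j=-1$ and $\mathbf H_j(\chi_i)_{i\ne j}=\mathbf 1$ over $\mathbb F_2$. These two events are independent, and the first has probability $p^2$.

The linear system is solvable, because some codeword has a one in position $j$. Choose at most $c_j$ columns that form a basis of the column space of $\mathbf H_j$. Whatever the other $\chi_i$ are, one assignment of the basis coordinates solves the system, and it has probability at least $\theta^{c_j}$. By convexity,
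\[
\E Y\ge p^2\sum_j\theta^{c_j}\ge\varphi n .
\]

\emph{Step 3: the lower tail.} The pair $(z_i,z'_i)$ is an argument of $Y_j$ only if $i$ and $j$ are joined in the mask. Lemma~\ref{lem:finner} gives
\[
\E\,2^{-Y/P}\le\prod_j\big(1-\tfrac12\E Y_j\big)^{1/P}\le e^{-\varphi n/(2P)} .
\]
By independence of the frames, Step 1 and Markov's inequality,
\[
\Pr(W\le\varphi n/4)^2\le\Pr(Y\le\varphi n/2)\le e^{-(1-\log2)\varphi n/(2P)}\le e^{-\varphi n/(8P)} .
\]
Taking square roots finishes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:coreset}}\label{app:coreset}

In this appendix $c$, $C$ and $C_0$ are positive constants that depend only on $k$, and $\mathbb B(t)$ is the centered Euclidean ball of radius $t$. Let
\[
K=\operatorname{conv}\{\kappa_1,\dots,\kappa_L\}+\mathbb B(1/\beta)\subseteq\mathbb B(2).
\]
For each $q\in\R^k$ choose a maximizer $\kappa(q)$ of $\langle q,\cdot\rangle$ on $K$. Put $g_q(\kappa)=\langle q,\kappa(q)-\kappa\rangle$, which is nonnegative on $K$.

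\begin{lemma}\label{lem:cells}
There is a set $\mathcal Q\subset\mathbb B(\beta)$ of at most $C\beta^{(k-1)/2}$ points such that every point of $\mathbb B(\beta)$ can be written as $q+\xi$, with $q\in\mathcal Q$ and
\begin{equation}\label{eq:cell}
|\langle\xi,\kappa-\kappa(q)\rangle|\le\tfrac12\big(1+g_q(\kappa)\big)\qquad\text{for all }\kappa\in K .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(q)=\log\int_Ke^{\langle q,\kappa\rangle}d\kappa$. Its gradient and Hessian are the mean and covariance of the probability measure $\mu_q$ on $K$ with density proportional to $e^{\langle q,\kappa\rangle}$. The Hessian is positive definite, so $\nabla\psi$ is injective. We pack ellipsoids with respect to the measure $d\nu=\sqrt{\det\nabla^2\psi(q)}\,dq$.

\emph{Step 1: an ellipsoid at each query.} Fix $q\in\R^k$ and write $g=g_q$. The cap $S=\{\kappa\in K:g(\kappa)\le1\}$ is a convex body. By John's theorem \cite{schneider}, there are coordinates $x=M_q(\kappa-\kappa(q))$, with $M_q$ invertible, in which $S$ contains a unit ball and lies in a ball of radius $k$. Since $\kappa(q)\in S$, we have $\|x\|_2\le2k$ on $S$. For any $\kappa\in K$, the point $\kappa(q)+(\kappa-\kappa(q))/(1+g(\kappa))$ lies in $S$. Hence
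\begin{equation}\label{eq:growth}
\|x\|_2\le2k(1+g(\kappa))\qquad\text{on }K .
\end{equation}
Define $E_q=M_q^\top\mathbb B(1/(4k))$. By \eqref{eq:growth}, every $\xi\in E_q$ satisfies \eqref{eq:cell}.

For such $\xi$, the density of $\mu_{q+\xi}$ on $K$ is proportional to $\exp(-g(\kappa)+\langle\xi,\kappa-\kappa(q)\rangle)$. This function is at least $e^{-2}$ on $S$. On $K$ it is at most $e^{(1-g)/2}\le e^{1-\|x\|_2/(4k)}$. In the coordinates $x$, the normalized density is thus at least $c$ on a unit ball and at most $Ce^{-\|x\|_2/(4k)}$ everywhere. Therefore
\[
cI\preceq M_q\nabla^2\psi(q')M_q^\top\preceq CI\qquad\text{for all }q'\in q+E_q .
\]
With $D(q')=\{\xi:\xi^\top\nabla^2\psi(q')\xi\le1\}$, this gives, for the same $q'$,
\begin{equation}\label{eq:compare}
C_0^{-1}D(q')\subseteq E_q\subseteq C_0D(q'),\qquad \sqrt{\det\nabla^2\psi(q')}\ge\frac{c}{\operatorname{vol}E_q}.
\end{equation}
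Since $ge^{-g}\le e^{-g/2}$, the same density estimates show that $\int g\,d\mu_q\le C$.

Suppose also that $\|q\|_2\le\beta$. Then $g\le2$ on the ball of radius $1/\beta$ around a key that maximizes $\langle q,\kappa_l\rangle$. Applying \eqref{eq:cell} at two opposite points of this ball gives $2\|\xi\|_2/\beta\le3$ for $\xi\in E_q$. Thus $q+E_q\subseteq\mathbb B(3\beta)$.

\emph{Step 2: the total measure.} Let $\|q\|_2\ge t\ge1$. The point $\nabla\psi(q)\in K$ satisfies $g_q(\nabla\psi(q))=\int g_q\,d\mu_q\le C$. It is therefore within $C/t$ of a supporting hyperplane of $K$, and hence of $\partial K$. The points of a convex body within distance $s$ of its boundary have volume at most $s$ times its surface area. The surface area of $K$ is at most that of $\mathbb B(2)$. By a change of variables,
\[
\int_{\|q\|_2\ge t}\det\nabla^2\psi(q)\,dq\le C/t .
\]
The Cauchy--Schwarz inequality gives $\nu(\mathbb B(2t)\setminus\mathbb B(t))\le Ct^{(k-1)/2}$. Similarly, $\int\det\nabla^2\psi\le\operatorname{vol}K$ gives $\nu(\mathbb B(1))\le C$. Summing over dyadic $t$ and using $k\ge2$, we obtain $\nu(\mathbb B(3\beta))\le C\beta^{(k-1)/2}$.

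\emph{Step 3: packing.} Let $\lambda=1/(1+C_0^2)$. For $q\in\mathbb B(\beta)$, the set $q+\lambda E_q$ lies in $\mathbb B(3\beta)$ and has $\nu$-measure at least $c$, by \eqref{eq:compare}. So a disjoint family of these sets has at most $C\beta^{(k-1)/2}$ members. Let $\mathcal Q$ be the set of centers of a largest such family.

For any $\bar q\in\mathbb B(\beta)$, the set $\bar q+\lambda E_{\bar q}$ meets $q+\lambda E_q$ for some $q\in\mathcal Q$, say at $q'$. By \eqref{eq:compare}, $E_{\bar q}\subseteq C_0D(q')\subseteq C_0^2E_q$. Hence $\bar q-q\in\lambda(1+C_0^2)E_q=E_q$, and \eqref{eq:cell} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coreset}]
Put $\delta=\epsilon/(200L)$, $N=\lceil\log_2(1/\delta)\rceil$ and $\bar v_l=(1,v_l)$. Attach to token $l$ the feature vector that lists
\[
e^{-g_q(\kappa_l)}(\kappa_l-\kappa(q))^{\mathbf a}\,\bar v_l
\]
for all $q\in\mathcal Q$ and all multi-indices $\mathbf a$ of degree at most $N$. Its dimension is at most $M=|\mathcal Q|(d+1)(N+1)^k$. Apply Carath\'eodory's theorem to the mean feature vector. It gives weights $w_l\ge0$ with sum $L$, at most $M+1$ of them nonzero, whose weighted feature sum equals the unweighted one. Set $\omega_l=\lfloor w_l/\delta\rfloor$. These integers have the required size and support.

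Write a query as $q+\xi$, as in Lemma~\ref{lem:cells}. Put $g_l=g_q(\kappa_l)$ and $\tau_l=\langle\xi,\kappa_l-\kappa(q)\rangle$. Its attention weights are proportional to $b_l=e^{-g_l+\tau_l}$. By \eqref{eq:cell}, every $b_l$ is less than $2$. Some key has $g_l\le1$, so $\sum_lb_l\ge e^{-2}>1/8$. Moreover,
\[
\Big|b_l-e^{-g_l}\sum_{s\le N}\frac{\tau_l^s}{s!}\Big|\le e^{-g_l}\sum_{s>N}2^{-s}\frac{(1+g_l)^s}{s!}\le e\,2^{-N-1}\le2\delta .
\]
The truncated series times $\bar v_l$ is a linear function of the feature vector, and this function is the same for all $l$. Hence $\|\sum_l(w_l-1)b_l\bar v_l\|_\infty\le4L\delta$. Rounding adds at most $2L\delta$, so
\[
\Big\|\sum_l\delta\omega_lb_l\bar v_l-\sum_lb_l\bar v_l\Big\|_\infty\le6L\delta=0.03\,\epsilon .
\]
Write these two sums as $(Z',U')$ and $(Z,U)$. Then $Z>1/8$, so $Z'>0$. Also $\|U'/Z'\|_\infty\le1$. Therefore
\[
\Big\|\frac{U'}{Z'}-\frac UZ\Big\|_\infty\le\frac{\|U'-U\|_\infty+|Z'-Z|}{Z}\le\epsilon. \qedhere
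\]
\end{proof}

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

Fix $f$. Put $A=6\beta B^2$ and $\epsilon=e^{-\ell}=\gamma/(LA^{T+1})$. Let $\Gamma=\epsilon\mathbb Z\cap[0,B]$. For $y\ge0$, let $[y]$ be the largest point of $\Gamma$ that does not exceed $y$. Since $\log L\le\ell$, the support size in Lemma~\ref{lem:coreset} is at most an integer $R=\mathcal O_k(d\beta^{(k-1)/2}\ell^k)$.

\emph{Step 1: a finite family of additive decoders.} A \emph{transcript} $\tau$ gives, for each layer and head, a nonempty list of at most $R$ triples $(l,y,\omega)$. Here $l\le L$ is a position, $y\in\Gamma$, and $\omega\le200L^2/\epsilon$ is a positive integer. There are $e^{\mathcal O(\ell)}$ triples, so the number of transcripts is at most
\begin{equation}\label{eq:count}
\exp\big(C_k\,Thd\,\beta^{(k-1)/2}\ell^{k+1}\big).
\end{equation}

A transcript defines functions $X_i^{(t)}:\Gamma\to\R^d$ recursively. Let $X_i^{(0)}=e_i$. In layer $t$, each triple $(l,y,\omega)$ listed for head $a$ supplies, with weight $\omega$, the key and value that token $l$ computes from the state $X_l^{(t-1)}(y)$. This defines a weighted attention map that depends only on $\tau$. For $y'\in\Gamma$, let $\tilde o_a$ be its value at the query that token $i$ computes from $X_i^{(t-1)}(y')$. Set
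\[
X_i^{(t)}(y')=\Phi_{t,i}\big(X_i^{(t-1)}(y'),\tilde o_1,\dots,\tilde o_h\big).
\]
For each fixed $\tau$, the decoder
\[
F^\tau(\tilde{\mathbf y})[j]=\sum_{i=1}^LO_{ij}\big(X_i^{(T)}([\tilde y_i])\big)
\]
is additive and is defined on all inputs.

\emph{Step 2: every input has an accurate transcript.} Fix $\tilde{\mathbf y}$ and build $\tau$ layer by layer. The lists of the earlier layers determine the states $X_l^{(t-1)}([\tilde y_l])$, $l\le L$. For each head, apply Lemma~\ref{lem:coreset} to the keys and values of these states, and list the triples $(l,[\tilde y_l],\omega_l)$ with $\omega_l>0$.

Let $\Delta_t=\max_i\|x_i^{(t)}-X_i^{(t)}([\tilde y_i])\|_\infty$, so that $\Delta_0\le B\epsilon$. In layer $t$, corresponding queries, keys and values differ by at most $B\Delta_{t-1}$. Hence corresponding logits differ by at most $2\beta B\Delta_{t-1}$. Softmax is $2$-Lipschitz from the maximum norm to the $1$-norm, so the unweighted attention outputs differ by at most $5\beta B\Delta_{t-1}$. Passing to the weighted list adds at most $\epsilon$. Thus
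\[
\Delta_t\le5\beta B^2\Delta_{t-1}+B\epsilon ,
\]
and $\Delta_t\le B\epsilon A^t$ by induction. For every $j$ it follows that
\[
|f(\tilde{\mathbf y})[j]-F^\tau(\tilde{\mathbf y})[j]|\le LB^2\epsilon A^T\le\gamma .
\]

\emph{Step 3: the union bound.} For this transcript, $z_jf[j]>\gamma$ implies $z_jF^\tau[j]>0$. So the event $\{l_\gamma(f)\le\varphi/4\}$ is contained in the union over all $\tau$ of the events $\{l_0(F^\tau)\le\varphi/4\}$. Lemma~\ref{lem:additive} and \eqref{eq:count} give \eqref{eq:floor}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:construct}}\label{app:construct}

A round of parallel bit flipping flips every bit that lies in more unsatisfied than satisfied checks. Under the expansion in Assumption~\ref{ass:expander}, a round applied to at most $\alpha n/2$ errors multiplies their number by at most $1-4\varepsilon_0$ \cite[Theorem~11 and its proof]{ss}. Since $p<\alpha/2$, the channel makes at most $\alpha n/2$ hard-decision errors, except with probability $e^{-\Omega(n)}$. In that case $\mathcal O(\log n)$ rounds correct them all.

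\emph{Parts (a) and (b).} Each token stores its type (bit or check), its degree in the mask, a sign $\zeta$, two binary messages $m^{b},m^{c}$ and two work coordinates. On a bit token, $m^c=0$, $m^b$ says whether the bit flips in the current round, and $\zeta$ changes sign at every flip. On a check token, $m^b=0$ and $m^c$ is the current syndrome bit. Initially $\zeta=1$, $m^b=0$, the work coordinates are zero, and $m^c=s_c$ on checks. The embedding and the positional vectors produce this state.

A round has two phases. In each phase, attention adds $(m^b,m^c)$ from the attended tokens to the work coordinates. In the first phase, bits learn their number of unsatisfied checks and update $m^b$ and $\zeta$. In the second, checks learn their number of flipped bits and update $m^c$. Each update also clears the work coordinates.

For (a), a phase is one masked layer with $\mathbf W_{QK}=0$. The relevant work coordinate equals the required count divided by the stored degree.

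For (b), choose unit vectors $a_1,\dots,a_L\in\R^k$ with pairwise distances at least $c_kL^{-1/(k-1)}$. They exist by a volume argument on the sphere. Let $\Delta=\max\{d_v,d_c\}$. The positional vector of token $i$ also holds $a_i$ and the addresses of its Tanner neighbors, padded to length $\Delta$ with copies of $a_i$. A phase now has $\Delta$ layers, and the FFN is zero in all but the last. In the $s$-th of these layers, the key of a token is its address, and its query is $\beta$ times the $s$-th listed address. The intended key has a logit advantage of at least $\frac12\beta c_k^2L^{-2/(k-1)}$. For
\[
\beta=4c_k^{-2}L^{2/(k-1)}\log L,
\]
all other keys together receive weight at most $1/L$. So the work coordinates end within $\Delta/L$ of two integers in $[0,\Delta]$. The relevant integer is the required count, because padding affects only the other one.

In both cases the ideal vectors of non-address coordinates form a finite set that does not depend on $n$. Choose a linear functional that is injective on this set. The desired update is a continuous piecewise linear function of that functional, and we take it constant near each of the finitely many values. One hidden ReLU layer computes this function and also cancels the residual on these coordinates, using $x=\sigma(x)-\sigma(-x)$. For large $n$, every phase therefore ends in the exact state. The output layer returns the sign $\zeta$ of bit $j$ as $f[j]$. When all errors are corrected, $z_jf[j]=1>\gamma$ for all $j$.

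In (b), the keys are unit vectors, the queries have norm $\beta$ and the values lie in $[0,1]^d$. All maps are $\mathcal O(\beta)$-Lipschitz, and the bit tokens ignore $|\mathbf y|$. So the network lies in the stated class.

\emph{Part (c).} Fix $T$ with $(1-4\varepsilon_0)^T\le\delta/3$. Distances below refer to the graph of the mask. The sign $\zeta_j$ after $T$ rounds is determined by the Tanner subgraph on the tokens within distance $T$ of $j$ and by their syndrome bits.

Color the tokens greedily with at most $P^{4T}$ colors, so that distinct tokens within distance $4T$ have different colors. The \emph{label} of token $i$ is the Tanner subgraph on the tokens within distance $T$ of $i$, with vertices named by their colors and types and with $i$ marked. The number $d$ of possible labels does not depend on $n$. Let row $i$ of $\mathbf W_{emb}$ be the standard basis vector of the label of $i$.

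Take $\mathbf W_{QK}=0$ and $\mathbf W_V=I$, and let the first $T-1$ FFNs act as the identity on nonnegative vectors. At bit $j$, the last FFN then receives
\[
V_j=\sum_iD_{ji}\,\tilde y_i\,\mathbf W_{emb}[i,:],
\]
where $(D_{ji})$ is the $T$-th power of the uniform masked attention matrix. We have $D_{ji}\in[P^{-T},1]$ if $i$ is within distance $T$ of $j$, and $D_{ji}=0$ otherwise.

Call $j$ \emph{typical} if its Tanner neighborhood of radius $2T+2$ is a tree and $|y_i|\in[1/\Lambda,\Lambda]$ for all bits $i$ within distance $T$. For a large constant $\Lambda$ and large $n$, the expected fraction of atypical bits is at most $\delta/3$. For typical $j$, the support of $V_j$ consists of the labels of the bits and the unsatisfied checks within distance $T$. Its nonzero entries lie in $[P^{-T}/\Lambda,\Lambda]$.

This support determines $\zeta_j$ by a rule that does not depend on $n$. Look for a bit label in the support whose subgraph has, as its set of bit colors, exactly the colors of the bits represented in the support. The label of $j$ qualifies. No other bit $i$ qualifies: in the tree, $i$ is within distance $T$ of a bit at distance $T+1$ from $j$, and the color of that bit is not represented. Thus we recover the label of $j$, which gives its subgraph. The remaining labels identify the unsatisfied checks in that subgraph. Extend this rule to all nonempty supports by assigning arbitrary signs, and denote it by $\zeta(V)$.

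Consider the nonzero vectors with entries in $\{0\}\cup[P^{-T}/\Lambda,\Lambda]$, normalized to have sum one. They form a compact set on which $\zeta$ is locally constant. By the universal approximation theorem, a ReLU network $G$ with one hidden layer approximates $\zeta$ within $1/2$ on this set. Its biases can be written as multiples of the coordinate sum, so we may take $G$ to be bias-free and hence positively homogeneous. For typical $j$,
\[
\zeta_jG(V_j)\ge\tfrac12\|V_j\|_1\ge P^{-T}/(2\Lambda).
\]
Let the last FFN write $2\Lambda P^TG$ into the first coordinate, and let output $j$ read that coordinate of token $j$. Then $\zeta_jf[j]\ge1$ for all typical $j$. Hence $\risk_\gamma(f)\le2\delta/3+e^{-\Omega(n)}\le\delta$ for large $n$. \hfill$\square$

\end{document}
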